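\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}
\newcommand{\Fr}{\mathrm{Frame}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{A Complexity Dichotomy for Modal Logics with Finitely Many Box-free Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the consistent normal multimodal logics axiomatized by finitely many box-free formulas (in negation normal form), possibly together with inclusions among the modalities and their converses. Box-free axioms generalize seriality and need not express first-order conditions. We prove that satisfiability for each such logic is in $\EXP$ or is $\coNEXP$-complete, according to a decidable criterion on the axioms. Recognizing the finite frames of the logic is in $\cP$ in the first case and $\coNP$-complete in the second. In the second case, satisfiability is already $\coNEXP$-hard for diamond-free formulas that are no deeper than the axioms. The proof uses the dichotomy theorem for constraint satisfaction. We also show that every fragment of bounded modal depth is $\NP$-complete if the finite frames are first-order definable, and that otherwise a diamond-free fragment of bounded depth is $\PSPACE$-hard. As an application, Hughes's non-$n$-colourability axiom gives a unimodal logic whose satisfiability problem is $\PSPACE$-complete for $n\le 2$ and $\coNEXP$-complete for $n\ge 3$.
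\end{abstract}

\section{Introduction}

The study of the complexity of modal satisfiability began with the familiar systems. Ladner proved that $\mathsf K$, $\mathsf T$, and $\mathsf{S4}$ are $\PSPACE$-complete and that $\mathsf{S5}$ is $\NP$-complete \cite{Ladner}, and Halpern determined what happens when the modal depth is bounded \cite{Halpern}. Classifications of whole families came later. They mostly concern universal frame conditions, which add edges between worlds that already exist. Thus we have a dichotomy for unimodal universal Horn conditions \cite{HS,MO} and an $\EXP$ upper bound for regular grammar logics with converse \cite{DN}.

Achilleos \cite{Ach} isolated a different source of complexity: axioms that create worlds. He considered inputs in negation normal form that have no diamonds, and so cannot ask for new worlds themselves. He showed that seriality and inclusions between modalities can nevertheless make these inputs $\PSPACE$-hard, and $\EXP$-hard in the presence of a transitive modality. Among the directions he proposed were other classes of frames and bounds on the modal depth.

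There is a natural general setting for these questions. The negation of a diamond-free formula is box-free, so the consistency of diamond-free formulas in \emph{any} normal logic depends only on the box-free theorems of that logic. We therefore consider all logics that have finitely many box-free axioms, and we also allow inclusions among modalities and their converses. Seriality, $\Diamond\top$, is box-free, and so is reflexivity, $\Diamond\neg p\vee p$. So are the formulas
\[
MT_n=\Diamond\bigwedge_{j=1}^n(\Box p_j\to p_j)
\]
of Hughes \cite{Hughes}, which say that the successors of a world form a graph that is not $n$-colourable. Non-colourability axioms were later used to solve Fine's canonicity problem \cite{GHV}.

Our main result, Theorem~\ref{thm:main}, is a dichotomy for the consistent logics of this family. Either the finite frames of the logic can be recognized in polynomial time and satisfiability is in $\EXP$, or recognizing them is $\coNP$-complete and satisfiability is $\coNEXP$-complete. A decidable criterion separates the cases. In the second case the lower bound holds for diamond-free formulas of fixed depth. This case occurs already with one modality, without transitivity or inclusions. We also show that satisfiability at every fixed depth is in $\NP$ when the finite frames are first-order definable, and that otherwise it is $\PSPACE$-hard at the depth of the axioms, again without diamonds. Unlike those of \cite{Ach}, our lower bounds use an unbounded number of variables.

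The proof goes through constraint satisfaction problems (CSPs) and uses the dichotomy theorem of Bulatov and Zhuk \cite{Bulatov,Zhuk}. Whether a box-free axiom fails at a given world is a CSP, but its complexity does not determine that of the logic. The axiom must hold at all the other worlds too, and this can remove every hard instance. The main work is to find CSPs that account for this effect. A second difficulty is that hard instances have exponential size and must be described with boxes alone.

Several earlier works are close to ours. The finite model property of these logics follows from a standard filtration argument, as it does for stable logics \cite{BBI}. Shapirovsky used that argument to prove decidability for logics of non-colourable graphs with a difference modality \cite{Shap}. Kikot proved a dichotomy about the axiomatizability of logics given by existential conjunctive frame conditions \cite{Kikot}. Van Benthem, ten Cate, and Yang gave modal formulas whose finite frames are $\cP$-complete or $\coNP$-complete to recognize \cite{BCY}, and Takahashi related this recognition problem to elementarity \cite{Tak}. We know of no earlier complexity classification for logics with box-free axioms. The use of modal types as a CSP template, and of maximal templates for a finite union of CSPs, comes from work on ontology-mediated queries and monadic SNP \cite{BCLW,FV}.

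\section{Box-free Logics and Satisfiability}\label{sec:logics}

Fix a finite nonempty set $N$ of modalities. Formulas are in negation normal form:
\[
\phi::=p\mid\neg p\mid\bot\mid\top\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Diamond_i\phi\mid\Box_i\phi\qquad(i\in N).
\]
Other negations and implications abbreviate their negation normal forms. A formula is \emph{diamond-free} if it has no $\Diamond_i$, and \emph{box-free} if it has no $\Box_i$. Its \emph{depth} is the nesting depth of its modal operators.

\begin{definition}
A \emph{box-free logic} is the least normal modal logic that contains a box-free formula $\neg\chi$ and a set, possibly empty, of \emph{inclusion axioms} of the forms $\Box_jp\to\Box_ip$ and $p\to\Box_i\Diamond_jp$.
\end{definition}

Finitely many box-free axioms can be conjoined into one. The family includes $\mathsf K$, $\mathsf D$, $\mathsf T$, $\mathsf B$, basic tense logic, and the logic $\mathsf D_2\oplus_\subseteq\mathsf K$ of \cite{Ach}. From now on $\Lambda$ is a fixed \emph{consistent} box-free logic, $\chi$ is the diamond-free negation of its box-free axiom, and $d\ge1$ is an upper bound on the depth of $\chi$.

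The inclusion axioms express $R_i\subseteq R_j$ and $R_i\subseteq R_j^{-1}$, respectively. By a \emph{frame} we always mean a Kripke frame that satisfies the inclusions of $\Lambda$. Frames are closed under induced subframes, products, unions, and identification of points. A \emph{homomorphism} is a map that preserves each $R_i$, and $F\to F'$ means that there is one. A \emph{rooted frame} has a distinguished point, which need not generate it. To \emph{attach} a rooted frame at a point $x$ is to add a fresh copy of it and identify the root of the copy with $x$.

A point of a frame is \emph{bad} if $\chi$ is true there under some valuation, and \emph{good} otherwise. A frame is good if all its points are good, that is, if it validates $\Lambda$. We write $\Fr(\Lambda)$ for the problem of deciding whether a finite frame is good. A formula $\phi$ is \emph{satisfiable under the global assumption} $\gamma$ if some model on a good frame makes $\gamma$ true everywhere and $\phi$ true somewhere. Plain satisfiability is the case $\gamma=\top$.

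Distances are measured along directed edges of any modality.

\begin{lemma}\label{lem:local}
Let $g$ map the points of $F$ at distance at most $d$ from $x$ into $F'$, preserving every edge that leaves a point at distance less than $d$. If $\chi$ is true at $g(x)$ under $V$, then it is true at $x$ under $p\mapsto g^{-1}(V(p))$.
\end{lemma}
\begin{proof}
We show by induction that a subformula of $\chi$ of depth $k$ that is true at $g(y)$ is true at $y$, whenever $y$ is at distance at most $d-k$ from $x$. The propositional cases are immediate. For $\Box_i\psi$, each $i$-successor of $y$ is at distance at most $d-(k-1)$ and is mapped to an $i$-successor of $g(y)$.\qed
\end{proof}

Hence homomorphisms send good points to good points. In particular, \emph{a point that lies in a good subframe is good}.

Let $\circ$ be the one-point frame with all loops. Every frame maps to $\circ$. If $\circ$ were bad, some instance of $\chi$ with $\top$ and $\bot$ substituted for its variables would be true in every model, and $\Lambda$ would be inconsistent. So $\circ$ is good.

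For a finite frame $F$ and a point $x$ of $F$, we define rooted frames $F^k_x$. Let $F^0_x=\circ$. To obtain $F^{k+1}_x$, take $F$ with root $x$ and attach $F^k_y$ at every $y\ne x$. Then $F^k_x$ has at most $|F|^k$ points. These frames let us test a point at a time when all other points are known to be good.

\begin{lemma}\label{lem:unfold}
If all $F^k_y$ are good and $F^{k+1}_x$ is not, then $x$ is bad in $F$. If $x$ is bad in $F$, then $F^d_x$ is not good. Consequently, $F$ is good iff all $F^k_x$ with $k\le d$ are good.
\end{lemma}
\begin{proof}
In the first claim, only the root of $F^{k+1}_x$ can be bad, and it remains bad in the subframe $F$. For the second, map each point of $F^d_x$ to the point of $F$ that it copies. This preserves all edges, except possibly the loops contributed by the frames $F^0_y$. By induction on $k$, those loops are at distance at least $k$ from the root of $F^k_x$. So Lemma~\ref{lem:local} applies.\qed
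\end{proof}

\subsubsection*{Types}

Let $\Sigma$ be a finite set of formulas closed under subformulas. A \emph{type} over $\Sigma$ is a subset of $\Sigma$ that contains neither $\bot$ nor a pair $p,\neg p$, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions.

A frame labelled by types \emph{respects boxes} if, whenever $xR_iy$ and $\Box_i\psi$ is in the label of $x$, the formula $\psi$ is in the label of $y$. A formula $\Diamond_i\psi$ in the label of $x$ is \emph{witnessed} if $\psi$ is in the label of an $i$-successor of $x$. The usual induction gives the \emph{truth lemma}: if boxes are respected, all diamonds are witnessed, and each variable is true exactly where it is in the label, then every point satisfies its label.

An $i$-edge from label $t$ to label $t'$ is \emph{allowed} if the least frame with an $i$-edge between two distinct points, labelled $t$ and $t'$ in that order, respects boxes. On any set of labelled points, the allowed edges, including loops, form a frame that respects boxes. Conversely, in a frame that respects boxes, every edge is allowed.

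\begin{proposition}\label{prp:upper}
$\Lambda$ is complete for its finite frames. Satisfiability under a global assumption is witnessed by finite models and is in $\coNEXP$. It is in $\EXP$ if $\Fr(\Lambda)\in\cP$.
\end{proposition}
\begin{proof}
We use Pratt's elimination method \cite{Pratt}. Let $\Sigma$ consist of the subformulas of $\phi$ and $\gamma$. Start from the frame of all types that contain $\gamma$, with all allowed edges. As long as possible, delete a type that has an unwitnessed diamond or is bad in the current frame. If a type containing $\phi$ remains, the truth lemma gives a finite model on a good frame.

Conversely, let $M$ be a model in which $\gamma$ and all substitution instances of $\neg\chi$ are true everywhere. Let $\tp(x)$ be the set of formulas of $\Sigma$ true at $x$. We claim that no type $\tp(x)$ is ever deleted. While all of them are present, $\tp$ is a homomorphism into the current frame, and their diamonds are witnessed. If $\tp(x)$ were bad, Lemma~\ref{lem:local} would make $\chi$ true at $x$ under a valuation pulled back along $\tp$. The sets of that valuation are defined in $M$ by Boolean combinations of formulas of $\Sigma$. So a substitution instance of $\chi$ would be true at $x$, a contradiction. This argument applies to every model of $\gamma$ on a good frame and, for $\gamma=\top$, to the canonical model of $\Lambda$. It proves the claims about finite models.

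Unsatisfiability is therefore certified by a sequence of deletions that removes every type containing $\phi$, together with a valuation for each type deleted as bad. This certificate has exponential size and can be checked in exponential time. If $\Fr(\Lambda)\in\cP$, then Lemma~\ref{lem:unfold} finds a bad point of a frame, when there is one, in time polynomial in the frame. The elimination then takes deterministic exponential time.\qed
\end{proof}

Without a global assumption, we can instead work upwards by depth. Fix $\phi$, and let a \emph{$k$-type} be a type over the subformulas of $\phi$ of depth at most $k$. Put $W_{-1}=\emptyset$. For a $k$-type $t$, its \emph{block} consists of a root labelled $t$ and one further point labelled $t'$ for each $t'\in W_{k-1}$, with all allowed edges. Let $M^k_t$ be this block with $M^{k-1}_{t'}$ attached at each such further point. Let $W_k$ be the set of $k$-types $t$ for which $M^k_t$ is good and the diamonds of the root are witnessed in the block.

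\begin{lemma}\label{lem:levels}
A formula $\phi$ of depth at most $k$ is satisfiable iff it belongs to a member of $W_k$.
\end{lemma}
\begin{proof}
If $\phi\in t\in W_k$, apply the truth lemma to $M^k_t$. Conversely, let $M$ be a model on a good frame, and let $\tp_k(x)$ be the set of subformulas of depth at most $k$ true at $x$. We prove that $t=\tp_k(x)$ is in $W_k$. For $k=0$ we have $M^0_t=\circ$. For $k>0$, label $x$ by $t$ and every other point $y$ by $\tp_{k-1}(y)$, which is in $W_{k-1}$ by induction. This labelling respects boxes, so it gives a homomorphism from $M$ to the block of $t$ that sends $x$ to the root. Hence the root is good and its diamonds are witnessed. All other points of $M^k_t$ lie in good subframes.\qed
\end{proof}

\begin{proposition}\label{prp:space}
If $\Fr(\Lambda)$ is decidable in polylogarithmic space, then satisfiability is in $\PSPACE$.
\end{proposition}
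\begin{proof}
Let $n=|\phi|$. For $k\le n$, the points of $M^k_t$ are named by sequences of at most $k$ types, so there are $2^{O(n^2)}$ of them. To decide whether $t\in W_k$, check its diamonds and run the algorithm for $\Fr(\Lambda)$ on $M^k_t$. Compute each input bit when it is needed, using recursive calls for the sets $W_j$ with $j<k$. Each call uses polynomial space, and the recursion has depth $O(n)$.\qed
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

When diamonds are available, the usual lower bounds hold for all our logics.

\begin{proposition}\label{prp:base}
Satisfiability for $\Lambda$ is $\PSPACE$-hard, and it is $\EXP$-hard under global assumptions.
\end{proposition}
\begin{proof}
We reduce from the same problems for $\mathsf K$ \cite{Ladner,BRV}, using fresh variables $q_0,q_1,q_2$ with indices modulo 3. For plain satisfiability, replace each box that is in the scope of $j$ other modal operators by $\Box_1(q_{j+1}\to\cdot)$. With a global assumption, first reduce the depth to one by naming subformulas. Then assume that exactly one $q_j$ holds at each point, and replace $\Box\psi$ by $\bigwedge_j(q_j\to\Box_1(q_{j+1}\to\psi))$. In both cases treat diamonds dually.

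Given a tree model for the original input, make $q_j$ true at the depths congruent to $j$, and interpret every modality by the reflexive symmetric closure of the tree relation. This frame is good, because every point lies in a copy of $\circ$. Conversely, given a model for the translation, take the pairs $(x,j)$, with an edge from $(x,j)$ to $(y,j+1)$ when $xR_1y$ and $q_{j+1}$ holds at $y$. In the global case keep only the pairs $(x,j)$ where $q_j$ holds at $x$. This gives a model for the original input.\qed
\end{proof}

Without diamonds, a formula cannot build a large frame. It can, however, say that the model maps into one. To use this we need frames with short descriptions, in the spirit of \cite{PY}. Call a family of finite frames $F_w$, indexed by strings $w$, \emph{succinct} if there is a constant $c$ for which the following hold.
\begin{itemize}
\item The points of $F_w$ are binary strings of one length $\ell$, polynomial in $|w|$. Given $w$, the points and edges can be recognized in polynomial time.
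\item There are at most $c$ \emph{exceptional} points, computable from $w$ in polynomial time. Every other point has at most $c$ successors, and these can be listed in polynomial time.
\end{itemize}

\begin{lemma}\label{lem:describe}
Let $(F_w)$ be succinct. From $w$ and a point $z$ of $F_w$ we can compute in polynomial time a diamond-free formula of depth at most $d$ that is satisfiable if $F_w$ is good, and unsatisfiable if $z$ is bad.
\end{lemma}
\begin{proof}
For each $i\in N$ we first give polynomially many pairs $(\alpha_e,\beta_e)$, $e\in E_i$, of polynomial-time predicates such that, for all points $x,y$,
\begin{equation}\label{eq:edges}
xR_iy\quad\text{iff}\quad\alpha_e(x)\text{ implies }\beta_e(y)\text{ for every }e\in E_i.
\end{equation}
For each exceptional point $x_0$, take the predicates ``$x=x_0$'' and ``$x_0R_iy$''. For each assignment $e$ of bits to at most $c$ of the $\ell$ positions, let $\alpha_e(x)$ say that $x$ is not exceptional and that no $i$-successor of $x$ agrees with $e$. Let $\beta_e(y)$ say that $y$ does not agree with $e$.

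Every $i$-edge satisfies all these implications. Suppose that $(x,y)$ is not an $i$-edge. If $x$ is exceptional, its own pair is violated. Otherwise choose, for each $i$-successor of $x$, a position where it differs from $y$. The restriction of $y$ to these positions gives a violated pair. This proves (\ref{eq:edges}).

Take variables $\bar p=p_1,\dots,p_\ell$ and variables $a_e,b_e$, with the sets $E_i$ disjoint. Using further variables for the gates of circuits, write a propositional formula $\delta$ of polynomial size saying that $\bar p$ is a point of $F_w$, that $a_e$ equals $\alpha_e(\bar p)$, and that $b_e$ equals $\beta_e(\bar p)$. For $\sigma\in N^*$, let $\Box_\sigma$ be the corresponding string of boxes. Define
\begin{align*}
\theta&=\delta\wedge\bigwedge_{i\in N}\bigwedge_{e\in E_i}(\neg a_e\vee\Box_ib_e),\\
\phi&=(\bar p=z)\wedge\bigwedge_{|\sigma|<d}\Box_\sigma\theta\wedge\bigwedge_{|\sigma|=d}\Box_\sigma\delta.
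\end{align*}
As $N$ and $d$ are fixed, $\phi$ has polynomial size. It is true at $z$ in $F_w$ under the intended valuation, so it is satisfiable if $F_w$ is good. Now suppose that $\phi$ is true at a point $x$ of any model. By (\ref{eq:edges}), reading off $\bar p$ gives a map into $F_w$ as in Lemma~\ref{lem:local}, and this map sends $x$ to $z$. So if $z$ is bad, then $x$ is bad.\qed
\end{proof}

Our hard frames come from propositional formulas. For a language in $\NEXP$, the computation table of a machine gives, for each input $w$, a CNF $\Phi_w$ of exponential size that is satisfiable iff $w$ is in the language. In its standard form, each clause has at most three literals, on distinct variables, and each variable has a bounded number of occurrences. Variables and clauses are named by a cell of the table and a bounded amount of further data. In time polynomial in $|w|$ we can recognize these names, list the literals of a clause, and list the clauses that contain a variable. For a language in $\EXP$, clauses of the forms $x$, $\neg x$, and $x\wedge x'\to x''$ suffice: they derive the contents of the table and forbid rejection. We may assume that every $\Phi_w$ has unit clauses of both signs.

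A \emph{sorted structure} is a finite frame in which each point has one sort from a fixed finite set. Homomorphisms between sorted structures must preserve sorts, and $\CSP(C)$ asks whether a given sorted structure maps to $C$. A digraph is the case of one sort and one relation. A structure is a \emph{core} if all its endomorphisms are automorphisms. Every finite structure retracts onto a core, which is unique up to isomorphism.

The power $C^k$ consists of the $k$-tuples whose entries have a common sort, with edges defined coordinatewise. A \emph{polymorphism} is a homomorphism $f:C^k\to C$. It is \emph{idempotent} if $f(a,\dots,a)=a$ for all $a$. It \emph{preserves} a relation if applying it coordinatewise to $k$ tuples of the relation gives a tuple of the relation.

\begin{definition}
A sorted core $C$ \emph{encodes all clauses} if there are disjoint nonempty sets $A_0,A_1$ of points of one sort with the following property. Whenever $\rho\subseteq\{0,1\}^m$ is the set of satisfying assignments of a clause on $m\in\{2,3\}$ distinct variables, every idempotent polymorphism of $C$ preserves
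\[
\rho^A=\bigcup_{(b_1,\dots,b_m)\in\rho}A_{b_1}\times\dots\times A_{b_m}.
\]
It \emph{encodes Horn clauses} if the same holds for the clauses with at most one positive literal.
\end{definition}

Both properties are decidable, since for a relation with $k$ tuples it suffices to check the polymorphisms of arity $k$. The next lemma uses the standard indicator gadgets (see \cite{JCG,BJK}), arranged so that degrees stay bounded.

\begin{lemma}\label{lem:gadget}
Let the sorted core $C$ encode all clauses (respectively, Horn clauses). From a CNF (respectively, Horn CNF) $\Phi$ whose clauses have one to three literals on distinct variables, we can compute in polynomial time a sorted structure $I_\Phi$ such that $C\to I_\Phi$, and $I_\Phi\to C$ iff $\Phi$ is satisfiable. The family $(I_{\Phi_w})$ is succinct, with sorts computable in polynomial time. A sort with exactly one point in $C$ has exactly one point in $I_\Phi$.
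\end{lemma}
\begin{proof}
Fix $a_0\in A_0$ and $a_1\in A_1$. Replace each unit clause $l$ by $l\vee\neg\mathbf 1$, where $\mathbf 1$ is a constant for truth. Start with a copy of $C$, put $v_{\mathbf 1}=a_1$, and add for each variable $x$ a new point $v_x$ of the sort of $a_1$.

Consider a clause with entries $x_1,\dots,x_m$ and relation $\rho$. List the tuples of $\rho^A$ as the rows of a $k\times m$ matrix. Since $m\ge2$ and $\rho$ omits just one tuple, the columns are distinct, nonconstant elements of $C^k$. Add a copy of $C^k$ as a gadget. Identify each $(a,\dots,a)$ with $a\in C$, and identify the $j$th column with $v_{x_j}$. Doing this for every clause gives $I_\Phi$.

Given a satisfying assignment, map $C$ identically, and map $v_x$ to $a_b$ when $x$ has value $b$. In each gadget, the images of the columns form a row of the matrix. Projection to the coordinate of that row extends the map to the gadget.

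Conversely, a homomorphism $I_\Phi\to C$ restricts to an automorphism of $C$. After composing with its inverse, we may assume that it fixes $C$. It is then an idempotent polymorphism on each gadget, so it maps the columns to a tuple of $\rho^A$. Giving $x$ the value $b$ when $v_x$ is mapped into $A_b$ satisfies $\Phi$.

For succinctness, let the points of $C$ be exceptional. Any other point is a variable or a pair of a clause and a tuple. It belongs to a bounded number of gadgets, which we can list, and these contain all its incident edges. The edges within the copy of $C$ do not depend on $w$, because both kinds of unit clause always occur. Finally, a singleton sort has only a constant tuple in $C^k$.\qed
\end{proof}

We can now treat a family of unimodal examples. For a nonempty loopless core digraph $A$ with edge set $E$, let $\Lambda_A=\mathsf K+\neg\chi_A$, where
\[
\chi_A=\Box\bigvee_{a\in A}\Big(p_a\wedge\bigwedge_{b\,:\,(a,b)\notin E}\Box\neg p_b\Big).
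\]

\begin{proposition}\label{prp:digraph}
$\Fr(\Lambda_A)$ and $\CSP(A)$ are equivalent under logspace Turing reductions. If $A$ encodes all clauses, then satisfiability for $\Lambda_A$ is $\coNEXP$-complete, even for diamond-free formulas of depth at most two.
\end{proposition}
\begin{proof}
A point $x$ is bad iff the digraph induced on its successors maps to $A$. Indeed, choosing a true disjunct at each successor gives a homomorphism, and a homomorphism $f$ gives the valuation $V(p_a)=f^{-1}(a)$. In particular, $\circ$ is good, and $\Fr(\Lambda_A)$ reduces to $\CSP(A)$.

Given a digraph $G$, form $G^+$ by adding a point $z$ whose successors are exactly the vertices of $G$, and a reflexive point that is a successor of every vertex of $G$. Every point other than $z$ is good, and $z$ is bad iff $G\to A$. This is the converse reduction. For the lower bound, apply Lemma~\ref{lem:describe} to the frames $(I_{\Phi_w})^+$, with $z$ exceptional. The resulting formula is satisfiable iff $\Phi_w$ is not. The upper bound is Proposition~\ref{prp:upper}.\qed
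\end{proof}

\begin{corollary}
Satisfiability for $\mathsf K+MT_n$ is $\PSPACE$-complete for $n=1,2$. For $n\ge3$ it is $\coNEXP$-complete, even for diamond-free formulas of depth at most two.
\end{corollary}
\begin{proof}
The negation of $MT_n$ is $\Box\bigvee_j(\Box p_j\wedge\neg p_j)$. If it holds at $x$, choosing a true disjunct at each successor gives a proper $n$-colouring of the successors. Conversely, given such a colouring, make $p_j$ false exactly on the $j$th colour class. So $\mathsf K+MT_n$ has the same finite frames as $\Lambda_{K_n}$, where $K_n$ is the complete graph. The two logics coincide by Proposition~\ref{prp:upper}.

For $n\le2$, colourability is decidable in polylogarithmic space, and Propositions~\ref{prp:space} and~\ref{prp:base} apply. For $n\ge3$, all idempotent polymorphisms of $K_n$ are projections (see \cite{Bod}), so $K_n$ encodes all clauses.\qed
\end{proof}

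\subsubsection*{Remarks}

Every finite-domain CSP is polynomial-time equivalent to that of a digraph \cite{FV}. By Proposition~\ref{prp:digraph}, a $\cP$ versus $\coNP$-complete dichotomy for $\Fr(\Lambda)$ therefore implies the CSP dichotomy under Turing reductions. This explains why that theorem enters our proof.

$\EXP$-completeness also occurs. Consider the box-free axiom
\[
\big(\Box_4p\wedge\Box_6(\Diamond_1p\wedge\Diamond_2p\to\Box_3p)\big)\to\Diamond_5p.
\]
Whether a point is bad is an instance of Horn satisfiability, so the logic is in $\EXP$. Given a Horn formula $\Phi_w$, take a point for each variable and each implication, with 1-, 2-, and 3-edges from $x\wedge x'\to x''$ to $x$, $x'$, and $x''$. Give all these points 4- and 5-loops, which makes them good. Add a point $z$ with 4-edges to the asserted variables, 5-edges to the denied ones, and 6-edges to the implications. Then $z$ is bad iff $\Phi_w$ is satisfiable, and Lemma~\ref{lem:describe} gives $\EXP$-hardness.

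In these examples, the complexity of deciding whether one given point is bad predicts the complexity of the logic. In general it does not. For the axioms $\Box_2p\to p$ and $\Diamond_1\bigwedge_{j\le3}(\Box_2p_j\to p_j)$, that problem is $\NP$-complete, by 3-colourability. Yet the good frames are just those where $R_1$ is serial and $R_2$ is reflexive.

\section{A General Characterization}

We now associate with $\Lambda$ a finite set of sorted cores. Their CSPs will suffice to recognize good frames, and each of them will be usable in a lower bound.

\subsection{Constraint Satisfaction Problems}

We use two known theorems about finite relational structures. The first is the dichotomy theorem \cite{Bulatov,Zhuk}, in the form conjectured in \cite{BJK}; see also \cite[Corollary 14.9]{Bod}.

\begin{theorem}[Bulatov; Zhuk]\label{thm:csp}
Let $C$ be a finite core with a finite signature. Then $\CSP(C)\in\cP$, or there are disjoint nonempty sets $A_0,A_1\subseteq C$ with the following property. Every idempotent polymorphism $f$ has a coordinate $j$ such that $f(a_1,\dots,a_k)\in A_b$ whenever all the arguments are in $A_0\cup A_1$ and $a_j\in A_b$.
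\end{theorem}

We view a sorted structure as an ordinary one that has a unary relation for each sort, and a binary relation for each modality and pair of sorts. Homomorphisms are unchanged. In the ordinary power, tuples of mixed sort belong to no relation, so a polymorphism can take arbitrary values on them.

It follows that the sets $A_0,A_1$ of the theorem lie in one sort. Otherwise some $a\in A_0$ and $a'\in A_1$ have different sorts. Changing the first projection at $(a',a)$ then gives an idempotent polymorphism with $f(a,a')=f(a',a)=a$, which has no suitable coordinate. The property in the theorem also implies that every $\rho^A$ is preserved. Thus \emph{if a sorted core $C$ does not encode all clauses, then $\CSP(C)\in\cP$}.

A structure $C$ has \emph{finite duality} if, for some constant $c$, every finite structure that does not map to $C$ has an induced substructure with at most $c$ points that does not map to $C$. For sorted structures we apply this definition to the ordinary structure just described.

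Let $\Gamma$ be a reflexive undirected graph with distinct vertices $u,v$. Take the triples $(g,a,b)$ with $g\in\Gamma$ and $(a,b)\in C^2$, with sorts inherited from $C^2$. Put an $i$-edge between two triples when their first entries are adjacent and their remaining entries form an $i$-edge of $C^2$. Then identify $(u,a,b)$ with $(u,a,b')$, and $(v,a,b)$ with $(v,a',b)$, for all such triples. Call the result $P_C(\Gamma,u,v)$. The next theorem is from \cite{LLT}; see also \cite{LT}. Omitting the isolated tuples of mixed sort does not affect it.

\begin{theorem}[Larose, Loten, Tardif]\label{thm:llt}
A finite core $C$ has finite duality iff $P_C(\Gamma,u,v)\to C$ for some reflexive path $\Gamma$ with ends $u,v$. Finite duality is decidable.
\end{theorem}

\subsection{Characterizing the Complexity of $\Lambda$}

Let $H$ be the frame of all types over the subformulas of $\chi$, with all allowed edges, and let $B$ be the set of types that contain $\chi$. \emph{A point $x$ of a frame $F$ is bad iff some homomorphism $F\to H$ sends $x$ into $B$.} For one direction, label each point by the subformulas true there. For the other, use the truth lemma, as $\chi$ has no diamonds.

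For a finite rooted frame $(G,y)$, define
\begin{align*}
U(G,y)&=\{f(y)\mid f:G\to H\},\\
S(G,y)&=\{f(y)\mid f:G\to H\text{ and }f(G)\cap B\ne\emptyset\}.
\end{align*}
We call $U(G,y)$ the \emph{list} of $(G,y)$. Let $\cU$ be the set of lists of finite \emph{good} rooted frames, and fix a good rooted frame $G_U$ with list $U$ for each $U\in\cU$. Every member of $\cU$ is disjoint from $B$.

Let $\cS$ consist of the sets $S(K,y)$ for \emph{all} finite rooted frames $(K,y)$. We call its members \emph{tests}. Taking for $K$ a single point with no edges shows that $B$ is a test. Two subsets of $H$ are \emph{equivalent} if they meet the same tests. Intuitively, a list records how a frame constrains the point where it is attached. Tests extract the part of this information that can affect goodness, and we will never compute more than this part.

\begin{lemma}\label{lem:compute}
The sets $\cU$ and $\cS$ can be computed from the axioms of $\Lambda$.
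\end{lemma}
\begin{proof}
Let $X$ be $U(G,y)$ or $S(G,y)$. For each $h\in X$ choose a homomorphism $f_h$ witnessing $h\in X$. Together these give a homomorphism $g:G\to H^X$, where $H^\emptyset=\circ$. Let $G'$ be the subframe induced on the image of $g$, with root $g(y)$.

The corresponding set for $G'$ contains $X$, as the projections show. It is contained in $X$, because we can compose with the surjection $g$. Moreover, $G'$ is good if $G$ is. So it suffices to inspect the frames with at most $|H|^{|H|}$ points.\qed
\end{proof}

An \emph{instance} is a sorted structure $I$ with exactly one point $r$ of a special root sort, in which every other point $v$ has a sort $U_v\in\cU$. Define
\[
\Val(I)=\{f(r)\mid f:I\to H\text{ is a frame homomorphism},\ f(v)\in U_v\text{ for all }v\ne r\}.
\]
Suppose that we attach at each $v\ne r$ a good rooted frame with list $U_v$. The resulting frame has list $\Val(I)$ at $r$, and all its other points are good. We write $\widehat I$ for this frame when the attached frames are the $G_{U_v}$.

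\begin{lemma}\label{lem:subst}
If the instances $I$ and $I'$ have the same underlying rooted frame and equivalent sorts at each non-root point, then $\Val(I)$ and $\Val(I')$ are equivalent.
\end{lemma}
\begin{proof}
We can change the sorts one at a time, so assume that they differ only at $v$. Fix a test $S=S(K,y)$. Form $K'$ by attaching the frame of $I$ to $K$ at $y$, and then attaching $G_{U_x}$ at every point $x$ of $I$ other than $r$ and $v$. The frame $K'$ does not depend on $U_v$. It therefore suffices to prove that
\[
\Val(I)\cap S\ne\emptyset\quad\text{iff}\quad U_v\cap S(K',v)\ne\emptyset.
\]

Suppose that $f:I\to H$ respects the sorts and that $f(r)\in S$. By the definition of $S$, we can extend $f$ to $K$ so that it takes a value in $B$. By the definition of lists, we can extend it to each $G_{U_x}$. Hence $f(v)\in U_v\cap S(K',v)$.

Conversely, suppose that $f:K'\to H$ takes a value in $B$ and that $f(v)\in U_v$. This value is not taken at $v$, since $U_v\cap B=\emptyset$, nor in any $G_{U_x}$, since these frames are good. So it is taken in $K$, and $f(r)\in S$. The restriction of $f$ to $I$ respects all the sorts, so $f(r)\in\Val(I)$ as well.\qed
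\end{proof}

For $s\in H$, define an instance $T_s$ as follows. Its root has \emph{value} $s$. For each $U\in\cU$ and $h\in U$, it has a point $(U,h)$ of sort $U$ and value $h$. There is an $i$-edge between two points iff there is one between their values in $H$. Directly from the definitions,
\begin{equation}\label{eq:template}
s\in\Val(I)\quad\text{iff}\quad I\to T_s.
\end{equation}
Call $s$ \emph{maximal} in a test $S$ if $s\in S$ and, for all $s'\in S$, $T_s\to T_{s'}$ implies $T_{s'}\to T_s$.

\begin{definition}
$\cC(\Lambda)$ is the set of cores of the instances $T_s$ for which $s$ is maximal in some test.
\end{definition}

This set is finite, and it is computable by Lemma~\ref{lem:compute}. Its members are themselves instances. By (\ref{eq:template}), $\Val(I)$ meets a test $S$ iff $I$ maps to the core of $T_s$ for some $s$ maximal in $S$. So \emph{the members of $\cC(\Lambda)$ to which $I$ maps determine $\Val(I)$ up to equivalence}.

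\begin{lemma}\label{lem:algorithm}
If $\CSP(C)$ is in $\cP$ (respectively, in polylogarithmic space) for every $C\in\cC(\Lambda)$, then so is $\Fr(\Lambda)$. If every $C\in\cC(\Lambda)$ has finite duality, then goodness is first-order definable over finite frames.
\end{lemma}
\begin{proof}
Given $F$, we test the frames $F^k_x$ of Lemma~\ref{lem:unfold} in rounds $k=0,\dots,d$. After round $k$ we either have rejected, or know that all $F^k_y$ are good. In the latter case we have, for each $y$, a set $U^k_y\in\cU$ equivalent to the list of $F^k_y$. Initially $U^0_y$ is the list of $\circ$.

In round $k+1$, for each $x$, let $I$ be the instance on $F$ with root $x$ and sorts $U^k_y$ for $y\ne x$. By Lemma~\ref{lem:subst}, $\Val(I)$ is equivalent to the list of $F^{k+1}_x$. Deciding whether $I\to C$ for each $C\in\cC(\Lambda)$ tells us which tests this list meets. If it meets $B$, then $F^{k+1}_x$ is not good and we reject. Otherwise $F^{k+1}_x$ is good, so its list is in $\cU$, and we look up an equivalent set $U^{k+1}_x\in\cU$ in a fixed table. We accept after round $d$. Lemma~\ref{lem:unfold} gives correctness.

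There are constantly many rounds, so polynomial time and polylogarithmic space are both preserved. Under finite duality, $I\to C$ says that all substructures of a fixed size map to $C$, which is a first-order condition. By induction on $k$, rejection in round $k$ and each condition $U^k_y=U$ are then first-order definable.\qed
\end{proof}

The next lemma is the converse: every core that the algorithm consults can be forced to matter.

\begin{lemma}\label{lem:context}
For each $C\in\cC(\Lambda)$ there is a finite frame $K$ with points $y,z$ such that the following holds. Let $I$ be an instance with $C\to I$, and let $F(I)$ be $K$ with $\widehat I$ attached at $y$. If $I\to C$, then $z$ is bad in $F(I)$. Otherwise $F(I)$ is good.
\end{lemma}
\begin{proof}
Let $C$ be the core of $T_s$, where $s$ is maximal in $S=S(K,y)$. Fix a homomorphism $f_0:K\to H$ and a point $z$ with $f_0(y)=s$ and $f_0(z)\in B$. If $I\to C$, then $s\in\Val(I)$ by (\ref{eq:template}). So $f_0$ extends to $F(I)$, and $z$ is bad.

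Conversely, suppose that $F(I)$ is not good, and let $f:F(I)\to H$ take a value in $B$. The non-root points of $\widehat I$ are good, so this value is taken in $K$. Hence $s'=f(y)$ belongs to both $S$ and $\Val(I)$, and
\[
T_s\to C\to I\to T_{s'}.
\]
By maximality, $T_{s'}\to T_s$. Therefore $I\to C$.\qed
\end{proof}

Passing from $I$ to $F(I)$ only attaches a frame of bounded size at each point. It therefore preserves succinctness, provided that sorts are computable in polynomial time.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a consistent box-free logic whose box-free axiom has depth at most $d$, where $d\ge1$.
\begin{enumerate}
\item If some $C\in\cC(\Lambda)$ encodes all clauses, then $\Fr(\Lambda)$ is $\coNP$-complete, and satisfiability is $\coNEXP$-complete, with or without global assumptions. The lower bound holds without assumptions for diamond-free formulas of depth at most $d$.
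\item Otherwise, $\Fr(\Lambda)\in\cP$, satisfiability is in $\EXP$, and satisfiability under global assumptions is $\EXP$-complete. Moreover, in this case:
\begin{enumerate}
\item if some $C\in\cC(\Lambda)$ encodes Horn clauses, then satisfiability is $\EXP$-complete, even for diamond-free formulas of depth at most $d$;
\item if $\CSP(C)$ is in polylogarithmic space for every $C\in\cC(\Lambda)$, then satisfiability is $\PSPACE$-complete.
\end{enumerate}
\item If every $C\in\cC(\Lambda)$ has finite duality, then the finite frames of $\Lambda$ are definable by a first-order sentence, and for every fixed $k$, satisfiability for formulas of depth at most $k$ is $\NP$-complete. Otherwise they are not so definable, and satisfiability for diamond-free formulas of depth at most $d$ is $\PSPACE$-hard.
\end{enumerate}
The conditions on $\cC(\Lambda)$ in 1, 2(a), and 3 are decidable from the axioms.
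\end{theorem}

\begin{proof}
We first prove 1. A valuation certifies that a frame is not good, so $\Fr(\Lambda)\in\coNP$. The other upper bound is Proposition~\ref{prp:upper}. The structures $I_\Phi$ of Lemma~\ref{lem:gadget} have exactly one root, so they are instances. By Lemma~\ref{lem:context}, $F(I_\Phi)$ is good if $\Phi$ is unsatisfiable, and its point $z$ is bad if $\Phi$ is satisfiable. This proves $\coNP$-hardness. Applying Lemma~\ref{lem:describe} to the succinct family $F(I_{\Phi_w})$ gives a diamond-free formula of depth at most $d$ that is satisfiable iff $\Phi_w$ is not. This proves $\coNEXP$-hardness.

In case 2, every $\CSP(C)$ is in $\cP$ by Theorem~\ref{thm:csp}, so $\Fr(\Lambda)\in\cP$ by Lemma~\ref{lem:algorithm}. Propositions~\ref{prp:upper} and~\ref{prp:base} give the first claims. For (a), repeat the reduction above with the Horn formulas $\Phi_w$ of a language in $\EXP$, a class that is closed under complement. Claim (b) follows from Lemma~\ref{lem:algorithm} and Propositions~\ref{prp:space} and~\ref{prp:base}.

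For 3, suppose first that all the cores have finite duality. Definability follows from Lemma~\ref{lem:algorithm}. Fix a formula of length $n$ and recall the frames $M^k_t$ of Lemma~\ref{lem:levels}.

\emph{Claim: There is a constant $c$, depending only on $\Lambda$, such that for each $t\in W_k$ there is a good labelled frame $L^k_t$ with at most $(n+c+1)^k$ points and root label $t$, in which boxes are respected and diamonds are witnessed, and whose list is equivalent to that of $M^k_t$.}

For $k=0$, take $M^0_t$. For $k>0$, regard the block of $t$ as an instance $I$, giving each non-root point $t'$ the list of $M^{k-1}_{t'}$ as its sort. Then $\Val(I)$ is the list of $M^k_t$. For each $C\in\cC(\Lambda)$ with $I\not\to C$, choose a substructure of bounded size that does not map to $C$. Let $c$ bound the total size of these substructures. Let $I'$ be induced on their points, the root, and one witness for each diamond in $t$.

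The instances $I$ and $I'$ map to the same members of $\cC(\Lambda)$, so $\Val(I')$ is equivalent to $\Val(I)$. Define $L^k_t$ by attaching $L^{k-1}_{t'}$ at each non-root point $t'$ of $I'$. By Lemma~\ref{lem:subst}, its list is equivalent to $\Val(I')$, and hence to the list of $M^k_t$. In particular it misses the test $B$, so the root is good. The other points lie in good subframes. The number of points is at most $1+(n+c)(n+c+1)^{k-1}$, which proves the claim.

For fixed $k$, every satisfiable formula of depth at most $k$ thus has a model of polynomial size. We guess one and check it, using $\Fr(\Lambda)\in\cP$. Propositional satisfiability gives $\NP$-hardness.

Now suppose that some $C\in\cC(\Lambda)$ does not have finite duality. We adapt the reduction of Larose and Tesson \cite{LT}. Given $(\Gamma,u,v)$, obtain an instance $I_\Gamma$ from $P_C(\Gamma,u,v)$ by identifying all points of the root sort. The map $a\mapsto(u,a,a)$ shows that $C\to I_\Gamma$.

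If $u$ and $v$ are disconnected, then $I_\Gamma\to C$: send $(g,a,b)$ to $a$ when $g$ is in the component of $u$, and to $b$ otherwise. If they are joined by a path $\Gamma'$, then $P_C(\Gamma',u,v)\to I_\Gamma$, so $I_\Gamma\not\to C$ by Theorem~\ref{thm:llt}. By Lemma~\ref{lem:context}, $F(I_\Gamma)$ is good if $u$ and $v$ are connected, and $z$ is bad otherwise.

For a fixed vertex set and fixed $u,v$, each edge of $F(I_\Gamma)$ is given by a constant or by a disjunction of edges of $\Gamma$. A first-order definition of goodness would therefore give circuits of polynomial size and constant depth for undirected reachability. This is impossible, because parity reduces to that problem and has no such circuits \cite{FSS}.

Finally, take a deterministic polynomial-space machine with a unique accepting configuration $v$, which has no successor and differs from the initial configuration $u$. Let $\Gamma_w$ be the reflexive symmetric closure of its configuration graph on input $w$. Since the machine is deterministic, it accepts iff $u$ and $v$ are connected. The graph has bounded degree, and neighbours can be listed in polynomial time. So the family $I_{\Gamma_w}$ is succinct, with the root as its exceptional point. Lemma~\ref{lem:describe}, applied to $F(I_{\Gamma_w})$, gives $\PSPACE$-hardness.

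The last statement of the theorem holds because $\cC(\Lambda)$ is computable, and both the encoding properties and finite duality are decidable.\qed
\end{proof}

The dichotomy also holds for $\Lambda\oplus_\subseteq\mathsf{K4}$, which adds a new transitive relation $R_0$ containing all the others, as in \cite{Ach}. In the proof of Proposition~\ref{prp:upper}, require $0$-edges to pass on $\Box_0\psi$ as well as $\psi$. The allowed $0$-edges then form a transitive relation, and goodness does not depend on them. The lower bounds remain, because any model for $\Lambda$ can be expanded by the universal relation. So satisfiability for this logic is $\coNEXP$-complete in case 1 and in $\EXP$ in case 2.

\section{Final Remarks}

For consistent logics with finitely many box-free axioms, one decidable criterion governs two problems. It separates polynomial-time from $\coNP$-complete recognition of finite frames, and it separates exponential-time from $\coNEXP$-complete satisfiability. On the hard side, removing diamonds and bounding the depth by that of the axioms does not lower the complexity at all.

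Theorem~\ref{thm:main} leaves two finer questions. Cases 2(a) and 2(b) would exhaust case 2 if every core that does not encode Horn clauses had a CSP in polylogarithmic space. This is a question about CSPs alone, related to those of \cite{LT}, and we do not settle it. Also, under finite duality, the diamond-free fragment of unbounded depth lies between $\NP$ and $\PSPACE$. Both ends occur, for $\mathsf D$ and for $\mathsf D_2\oplus_\subseteq\mathsf K$ \cite{Ach}, but we have not located the boundary.

It would also be interesting to know when the lower bounds survive with a single variable, and what happens when transitive modalities occur inside the box-free axioms. In that setting, a frame attached far from a point can become visible from it in one step, and Lemma~\ref{lem:unfold} would need a replacement.

\end{document}
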